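# CERTIFIED MACRO-F TRANSFER FROM FEW POSITIVES PER CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A moderation or tagging system may have many classes and only a few confirmed positives in each. Certified Rate Matching tests a replacement one class at a time, although its results are reported as macro averages. We ask whether the macro average can be certified when no single class can. The obstacle is that macro-$F_\beta$ weights each class by a function of its unidentified target prevalence. Suppose the prevalence-to-workload ratios of $C$ classes lie within a factor $\Lambda$ of one another, and each class supplies $m$ historical positives. For upgrades that harm no class, we determine exactly the smallest certifiable mean recall gain as $C\to\infty$. It decays as $m^{-2}$, whereas class-wise and plug-in tests stop at $m^{-1/2}$ and optimal estimation stops at $m^{-1}$. For finite $C$ we obtain the minimax rate, including logarithms, jointly in $m$, $C$, $\Lambda$ and the share of harm in the upgrade. This rate holds for bounded $\Lambda$ when disagreements are not too rare. One explicit gate attains it without knowing the share of harm, and controls erroneous approval for all $\beta>0$ whether or not classes are harmed.

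## 1 INTRODUCTION

A platform that reviews content under thousands of rules usually replaces its model for all of them at once. For a rare rule, the archive may contain a few dozen confirmed cases, and the old and new models may disagree on two or three. The evidence across rules can be substantial even when every individual comparison is inconclusive.

Anonymous (2027) introduce Certified Rate Matching (C-RM) for replacement before target labels arrive. The candidate inherits the reference's workload, and paired decisions on historical positives measure its change in recall. In their GoEmotions audit, replacing every class raises mean F1 from .5282 to .5726. The class-wise certificate approves 3.18% of comparisons and reaches .5311. This gap suggests certifying the macro average directly.

Simple averaging does not work. Within one rate-matched class, target prevalence does not affect the sign of the $F_\beta$ change. Across classes, it determines how gains trade against losses. A certificate must therefore exclude small, heavily weighted losses without being able to locate them. We determine how much evidence this takes.

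The results are as follows.

- **An exact many-class threshold.** Theorem 1 gives a formula for the smallest certifiable harmless gain, for every $m\ge2$ and $\Lambda>1$. With enough classes, a gain $\rho$ requires order $\rho^{-1/2}$ positives per class, compared with $\rho^{-2}$ for a class-wise test.
- **A sharp finite-sample rate.** Theorem 2 shows that prevalence uncertainty enters through $(\Lambda-1)^2$ and is free when $\Lambda-1\lesssim C^{-1/4}$. It also shows how certification becomes as hard as estimation when the share of harm grows.
- **An adaptive gate.** Majority votes on blocks of disagreements, followed by a Chebyshev weight, attain that rate simultaneously for all shares of harm in its range.

## 2 Related Work

**Certified model replacement.** The paired evidence, the stability assumption and the guarantee over all $\beta$ come from Anonymous (2027), who combine classes by a union bound. Balachandran (2026) characterizes the label cost of one paired risk comparison. Zhang et al. (2026) require non-regression on every slice. Our target is one aggregate whose weights are unknown. Its worst case reduces to a gain–loss ratio, a duality familiar from Bernardo & Ledoit (2000).

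**Estimation from many small samples.** Polynomial approximation and moment matching are standard tools for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011) and binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). Ye (2026) relates worst-case identification width to uniform polynomial approximation. The sharpest relevant estimation result is Theorem 3.3 of Lin et al. (2026). Given $C$ binomial counts of size $m$, the mixing-law mean of a piecewise linear function with an interior kink has minimax error of order $\max\{C^{-1/2},(m\min\{m,\log eC\})^{-1/2}\}$. Our worst-case gain has this form. We certify its sign well below that error.

**Tolerant and one-sided testing.** Canonne et al. (2022) and Kania et al. (2025) find, up to logarithms, a free-tolerance regime followed by a square-root trade-off. Our dependence on $\Lambda-1$ is an analogue of that pattern. Carpentier et al. (2021) use the endpoint growth of Chebyshev polynomials to obtain $\log^{-3/2}$ rates for a minimum Gaussian effect, and we use the same mechanism. Here the object is a ratio of gains to losses. The exact threshold and the sharp interpolation between one-sided and two-sided rates are, to our knowledge, new. The weighted Chebyshev form and the two-interval substitution in our proofs are classical (Akhiezer, 1956).

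## 3 MACRO-TRANSFER SETUP AND METHOD

For class $c=1,\dots,C$, fix a reference policy $R_c$ and a candidate $S_c$ with common target selection rate $\mu_c>0$. Let $q_c>0$ be the target prevalence. As in C-RM, each policy has the same recall on source and target. A policy with recall $g$ has $F_\beta=(1+\beta^2)q_cg/(\beta^2q_c+\mu_c)$. Let $M_\beta$ be the candidate's macro-$F_\beta$ minus the reference's.

**Paired evidence.** Each class supplies $m\ge2$ i.i.d. historical positives, independently across classes. Let $D_{c,i}\in\{-1,0,1\}$ be the value of $S_c-R_c$ on the $i$th positive. Its mean $\Delta_c$ is the recall change. We assume $\Pr(D_{c,i}\ne0)\le d$ for a known $d\in(0,1]$. The choice $d=1$ is always allowed. A gate sees these positives and the entire unlabeled target distribution.

**Workload balance.** For a declared $\Lambda=1+\kappa>1$, assume
$$\max_c\,q_c/\mu_c\le\Lambda\min_c\,q_c/\mu_c. \tag{1}$$
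Thus the reference allocates reviews in proportion to prevalence, up to a factor $\Lambda$. No prevalence floor is needed. An instance satisfying these assumptions is *admissible*.

**Certifiable gain.** Write $x^\pm=\max\{\pm x,0\}$ and $\varphi(x)=x-\kappa x^-$. Define the mean gain, mean harm and worst-case margin by
$$G=\frac1C\sum_c\Delta_c^+,\qquad H=\frac1C\sum_c\Delta_c^-,\qquad \Phi=G-\Lambda H=\frac1C\sum_c\varphi(\Delta_c).$$
Fix $\delta\in(0,1/10]$. A gate is *valid* if every admissible instance satisfies
$$\Pr(\text{approve},\ \exists\beta>0:M_\beta\le0)\le\delta.$$
Let $\rho^\star(\eta)$ be the infimum of those $\rho$ for which some valid gate approves, with probability at least $1-\delta$, every admissible instance with $G\ge\rho$ and $H\le\eta G$. The harm share $\eta$ restricts only where power is required. Validity is required everywhere.

**The pooled gate.** Let $T_n$ denote the Chebyshev polynomial of degree $n$, and set
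$$L=\min\{m,\log(e+C\kappa^4)\},\quad k=\max\{1,\lfloor L/16\rfloor\},\quad b=\Big\lfloor\frac m{2k}\Big\rfloor,\quad \tau=\frac{\sqrt{1+3bd}}b.$$

1. In each class, split the first $kb$ differences into $k$ equal blocks. Let $Z_{c,i}\in\{-1,0,1\}$ be the sign of the $i$th block sum. Let $\widehat\Delta_c$ average the last $\lceil m/2\rceil$ differences.
2. For $j=1,\dots,k$, take the largest odd $n$ with $j(2n-1)\le k$, and define
$$y(z)=\frac{\int_0^z(T_n(v)/v)^2\,dv}{\int_0^1(T_n(v)/v)^2\,dv},\qquad
\omega_j(z)=\begin{cases}\{3+T_j(1-2y(z))\}/4,&\kappa\le j^2/2,\\ 1+\kappa(1-y(z)),&\kappa>j^2/2.\end{cases}$$
3. Write $\omega_j(z)=\sum_{i=0}^k\omega_{ji}z^i$. Put $\widehat\omega_{cj}=\sum_i\omega_{ji}Z_{c,1}\cdots Z_{c,i}$, $B_j=\sum_i|\omega_{ji}|$ and $\sigma_j^2=B_j^2(2d/m+4k\tau^2)$.
4. Replace all classes if $\Gamma>0$, where
$$\Gamma=\max_{j\le k}\Big\{\frac1C\sum_c\widehat\Delta_c\widehat\omega_{cj}-\frac{48\kappa^2\tau}{jk}-\sigma_j\sqrt{\frac{k}{\delta C}}\Big\}. \tag{2}$$

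In expectation, $\widehat\omega_{cj}$ gives harmed classes more weight than helped ones. The gate never has to decide which classes are harmed.

## 4 WORST-CASE GAIN AND STATISTICAL ANALYSIS

We first remove the unknown prevalences, then treat the many-class limit, and finally allow finite $C$ and some harm. Appendices A–D contain the proofs.

### 4.1 What unknown prevalences can change

**Lemma 1 (gain–loss reduction).** If $\Phi>0$, then $M_\beta>0$ for all $\beta>0$. Conversely, fix $\beta>0$. There is a family of admissible instances indexed by $\Delta\in[-d,d]^C$ such that:

- $\Pr(D_{c,i}=\pm1)=(d\pm\Delta_c)/2$;
- given the $D_{c,i}$, the remaining observations have a law that does not depend on $\Delta$;
- $M_\beta\le0$ whenever $\Phi<0$ or $\Delta=0$.

All our lower bounds use this family. They therefore hold even if only macro-F1 must be certified.

### 4.2 When $m$ positives per class are enough

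**Theorem 1 (exact many-class threshold).** For every $m\ge2$, $\Lambda>1$ and $d\in(0,1]$,
$$\lim_{C\to\infty}\rho^\star(0)=\frac{d\,t}{1+t},\qquad
t=\max_{0<s\le\operatorname{arsinh}1}\tanh^2(s)\left\{\frac{\Lambda}{\cosh^2((m-1)s)}-1\right\}. \tag{3}$$

For $m=2$, the limit is $d\{(\Lambda-1)/(\Lambda+1)\}^2$. Substituting $v=(m-1)s$ shows that $(m-1)^2t$ increases with $m$ to
$$K(\Lambda)=\max_{v>0}v^2(\Lambda\operatorname{sech}^2v-1)\le(\sqrt\Lambda-1)^2,$$
where the inequality uses $\cosh^2v\ge1+v^2$. The threshold is therefore asymptotic to $dK(\Lambda)/m^2$. For $\Lambda=2$ and $m=2,3,5,10$, it is approximately $.111d$, $.035d$, $.0093d$ and $.0019d$.

As $\Lambda\to\infty$ with $m$ fixed, the threshold tends to $d$, the largest possible gain. Some restriction such as (1) is thus necessary.

### 4.3 Using finitely many classes

**Theorem 2 (minimax certifiable gain).** The pooled gate always satisfies $\Pr(\Gamma>\Phi)\le\delta$ and is therefore valid. Suppose also that $1<\Lambda\le\Lambda_0$, $0\le\eta\le1/(8\Lambda)$ and $md\ge L$. Put $J=\min\{L,\log(1/\eta)\}$, with $J=L$ when $\eta=0$. Then
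$$\rho^\star(\eta)\asymp\sqrt{\frac dm}\left(\frac1{\sqrt C}+\frac{(\Lambda-1)^2}{J\sqrt L}\right), \tag{4}$$
with constants depending only on $\delta$ and $\Lambda_0$. The pooled gate attains the upper bound for all such $\eta$ simultaneously.

The first term is the sampling error of a pooled mean, and it dominates when $\kappa\lesssim C^{-1/4}$. The second is the cost of excluding hidden harm. For fixed $\eta>0$, the factor $J$ is bounded. Smaller harm shares improve this term by a factor $\log(1/\eta)$, until $\eta\approx e^{-L}$.

The improvement comes from an asymmetry. An estimator must approximate $\varphi$ on both sides of zero. A certificate may penalize negative gains far too heavily and remain valid, and this costs little power when harm is small.

**Scope of the assumptions.** The condition $md\ge L$ is automatic for $d=1$. We do not determine the finite-$C$ rate when it fails, or when $\Lambda$ is unbounded. Like recall stability, (1) needs external justification. In multilabel data, independence across classes calls for separate samples.

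Exact rate matching can be relaxed. Suppose the candidate's rate is at most $(1+\gamma_c)\mu_c$, where the $\gamma_c\ge0$ have mean $\bar\gamma$. Then approval when $\Gamma>\Lambda\bar\gamma$ is valid (Appendix A).

## 5 Comparison with Existing Gates

A natural alternative evaluates the worst-case margin at the class sample means $\bar D_c$ and subtracts a confidence radius. More classes do not remove its bias.

**Proposition 1 (plug-in barrier).** Let $md\ge1$. Consider any gate that approves only when $\sum_c\varphi(\bar D_c)>0$. On some admissible instance where every class gains $\kappa\sqrt{d/m}/(10\Lambda)$, it approves with probability at most $2500\Lambda^2/(\kappa^2C)$.

Table 1: Resolution in mean recall gain for fixed $\Lambda>1$, $d=1$ and large $m$, up to constants. The third row is an estimation error. Class-wise tests provide a per-class guarantee and do not need (1).

| Approach | $m^2\le C\le e^m$ | $C\ge e^m$ |
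|---|---|---|
| Test of one class (Theorem 2 with $C=1$) | $m^{-1/2}$ | $m^{-1/2}$ |
| Plug-in margin (Proposition 1) | $\gtrsim m^{-1/2}$ | $\gtrsim m^{-1/2}$ |
| Optimal estimation (Lin et al., 2026) | $m^{-1/2}(\log C)^{-1/2}$ | $m^{-1}$ |
| Optimal certificate, fixed $\eta>0$ | $m^{-1/2}(\log C)^{-1/2}$ | $m^{-1}$ |
| Optimal certificate, $\eta=0$ | $m^{-1/2}(\log C)^{-3/2}$ | $m^{-2}$ |

These comparisons are theoretical. We report no experiments, and the constants in (2) are not optimized. The $m^{-2}$ rate requires exponentially many classes in $m$, so it is most relevant when $m$ is small.

## 6 Conclusion

Under workload balance, a rate-matched upgrade can be certified for every macro-$F_\beta$ from evidence too thin to certify any one class. The many-class limit has an exact formula of order $m^{-2}$. With finitely many classes, the harm share determines how far certification can go below the error of the best estimator.

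## REFERENCES

N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

Anonymous. Certified decision transfer under unlabeled shift. Under review at ICLR, 2027.

V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

A. Bernardo and O. Ledoit. Gain, loss, and asset pricing. *Journal of Political Economy*, 2000.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. In *COLT*, 2022.

A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen. Estimating minimum effect with outlier selection. *Annals of Statistics*, 2021.

L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

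O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

W. Lin, R. He, P. Liang, and J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

K. Ye. Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266, 2026.

S. Zhang, T. Wu, and F. Qian. Certifying model upgrades with slice-wise non-regression and incumbent fallback. arXiv:2609.13714, 2026.

## A Reduction and Plug-in Bound

**Proof of Lemma 1.** We have $M_\beta=C^{-1}\sum_cw_c\Delta_c$, where $w_c=w(q_c/\mu_c)$ and $w(r)=(1+\beta^2)r/(1+\beta^2r)$. The function $w$ increases and $w(r)/r$ decreases. Hence (1) gives $w_{\max}\le\Lambda w_{\min}$, and $M_\beta\ge w_{\min}\Phi$.

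For the converse, let the input be the vector of decision pairs $(R_c,S_c)$, and make the triples $(R_c,S_c,Y_c)$ independent across classes. Given $Y_c=1$, let the pair have the law $P_c^+$ that assigns $(d+\Delta_c)/2$, $(d-\Delta_c)/2$ and $1-d$ to $(0,1)$, $(1,0)$ and $(1,1)$.

For a prevalence $q\le1/4$, give negatives the law $(\mathrm{Unif}-qP_c^+)/(1-q)$ on $\{0,1\}^2$. The unlabeled input is then uniform, so $\mu_c=1/2$. On a class-$c$ positive, $D_{c,i}$ determines the $c$th pair, and the other pairs are uniform.

Use prevalence $1/4$ on the source. On the target, use $q_c=\epsilon$ if $\Delta_c\ge0$ and $q_c=\Lambda\epsilon$ otherwise. Then (1) holds and $M_\beta/\{2(1+\beta^2)\epsilon\}\to\Phi$ as $\epsilon\to0$. A sufficiently small $\epsilon$ gives $M_\beta<0$ when $\Phi<0$. If $\Delta=0$, then $M_\beta=0$. ∎

**Unequal rates.** A candidate with recall $g$ and rate at most $(1+\gamma_c)\mu_c$ has $F_\beta\ge w_cg/(1+\gamma_c)\ge w_c(g-\gamma_c)$. Therefore $M_\beta\ge w_{\min}(\Phi-\Lambda\bar\gamma)$.

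**Proof of Proposition 1.** Use Lemma 1 with $\Delta_c=\rho=\kappa\sqrt{d/m}/(10\Lambda)\le d/10$. Put $W=\bar D_c-\rho$. Then
$$\mathbb EW^2\ge\frac{3d}{4m},\qquad \mathbb EW^4\le\frac{3d^2}{m^2}+\frac{4d}{m^3}\le\frac{7d^2}{m^2}.$$
Hölder's inequality gives $\mathbb EW^-=\frac12\mathbb E|W|\ge\frac12(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge.12\sqrt{d/m}$. Since $\bar D_c^-\ge W^--\rho$,
$$\mathbb E\varphi(\bar D_c)\le\Lambda\rho-.12\kappa\sqrt{d/m}=-.02\kappa\sqrt{d/m}.$$
The function $\varphi$ is $\Lambda$-Lipschitz, so $\operatorname{Var}\varphi(\bar D_c)\le\Lambda^2d/m$. Chebyshev's inequality finishes the proof. ∎

## B Proof of the Exact Threshold

In this appendix, $k=m-1$ and $s_1=\operatorname{arsinh}1$. From now on, $\delta_x$ denotes a point mass at $x$.

### B.1 An extremal polynomial

The expression maximized in (3) is positive for small $s$ and tends to zero as $s\to0$. Thus $t>0$, and the maximum is attained at some $s_*\in(0,s_1]$. Set
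$$U(s)=\sqrt t\cosh(ks)\coth s,\qquad V(s)=\sinh(ks).$$
The definition of $t$ says that $U^2+V^2\ge\kappa$ on $(0,s_1]$, with equality at $s_*$. Choose $\alpha_*\in(0,\pi/2)$ such that $(U,V)(s_*)=\sqrt\kappa(\cos\alpha_*,\sin\alpha_*)$. For $\psi=U\cos\alpha_*+V\sin\alpha_*$,
$$\psi'(s)=\frac{\cosh(ks)}{\sinh^2s}\Big[\sqrt t\cos\alpha_*\{k\tanh(ks)\sinh s\cosh s-1\}+k\sin\alpha_*\sinh^2s\Big].$$
The bracket is increasing in $s$. Also, $\psi'(s_*)$ equals the derivative of $\sqrt{U^2+V^2}$ at $s_*$. This derivative is zero if $s_*<s_1$ and nonpositive if $s_*=s_1$. In either case,
$$\psi(s)\ge\psi(s_*)=\sqrt\kappa\qquad(0<s\le s_1). \tag{5}$$

For any $\alpha$, define
$$r_\alpha(\sin^2\theta)=\big(\sqrt t\cos\alpha\cos\theta\cos k\theta-\sin\alpha\sin\theta\sin k\theta\big)^2,\qquad e_\alpha(x)=t(1-x)\cos^2\alpha+x\sin^2\alpha.$$
The expression being squared is a combination of $\cos m\theta$ and $\cos(m-2)\theta$. It is thus a polynomial in $\cos\theta$ of degree at most $m$ and of fixed parity, so $r_\alpha$ is a polynomial of degree at most $m$. Cauchy–Schwarz and the substitution $\theta=is$ give
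$$0\le r_\alpha\le e_\alpha\ \text{ on }[0,1],\qquad r_\alpha(-\sinh^2s)=\sinh^2s\,\{U(s)\cos\alpha+V(s)\sin\alpha\}^2. \tag{6}$$
By (5) and (6), the polynomial $p(x)=x-r_{\alpha_*}(x)$ satisfies
$$p\le\varphi\ \text{ on }[-1,1],\qquad p(x)\ge\cos^2\alpha_*\,\{(1+t)x-t\}\ \text{ on }[0,1]. \tag{7}$$

### B.2 Gains above the threshold are certifiable

Write $p(x)=\sum_ip_ix^i$. The statistic $\sum_ip_id^{1-i}D_{c,1}\cdots D_{c,i}$ has mean $d\,p(\Delta_c/d)$. Its absolute value is at most a constant $B$ independent of $C$. Approve if its average over classes exceeds $B/\sqrt{\delta C}$.

By (7), the average has mean at most $\Phi$. Chebyshev's inequality and Lemma 1 give validity. If $H=0$ and $G\ge\rho>dt/(1+t)$, the mean is at least $\cos^2\alpha_*\{(1+t)\rho-dt\}>0$. The approval probability then tends to one uniformly as $C\to\infty$.

### B.3 Gains below the threshold are not

Let $\chi(\theta)$ be the argument of $\sqrt t\cos\alpha_*\cos\theta+i\sin\alpha_*\sin\theta$. For $x=\sin^2\theta$,
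$$r_{\alpha_*}(x)=e_{\alpha_*}(x)\cos^2(k\theta+\chi(\theta)).$$
On $[0,\pi/2]$, the phase increases from $0$ to $m\pi/2$. Hence there are nodes $0=x_0<\dots<x_m=1$ with $r_{\alpha_*}=e_{\alpha_*}$ at even nodes and $r_{\alpha_*}=0$ at odd nodes.

Put $a=\sinh^2s_*\le1$. Lagrange interpolation gives $f(-a)=\sum_j\ell_jf(x_j)$ whenever $\deg f\le m$, and $\ell_j$ has sign $(-1)^j$. Consequently, the measures
$$\delta_{-a}+\sum_{j\text{ odd}}|\ell_j|\delta_{x_j}\qquad\text{and}\qquad\sum_{j\text{ even}}\ell_j\delta_{x_j}$$
have equal moments of orders $0,\dots,m$. Normalize them to probability measures $\nu_0$ and $\nu_1$.

To find their mean, consider $\dot r=\partial_\alpha r_\alpha|_{\alpha=\alpha_*}$, a polynomial of degree at most $m$. By (6), the value $\alpha_*$ minimizes $r_\alpha$ at odd nodes and maximizes it at $-a$. So $\dot r=0$ on the support of $\nu_0$. At even nodes, $\alpha_*$ minimizes $e_\alpha-r_\alpha$. So $\dot r(x)=\sin(2\alpha_*)\{(1+t)x-t\}$ on the support of $\nu_1$. Equating the two integrals of $\dot r$ yields
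$$\mathbb E_{\nu_1}X=\frac t{1+t}.$$
The first inequality in (7) is tight on the support of $\nu_0$, and the second on that of $\nu_1$. Therefore
$$\mathbb E_{\nu_0}\varphi(X)=\mathbb E_{\nu_0}p(X)=\mathbb E_{\nu_1}p(X)=0.$$

Now perform this construction with $\Lambda'\in(1,\Lambda)$, and let $t'$ be the corresponding value of $t$. For the original $\varphi$, we get $\mathbb E_{\nu_0}\varphi(X)=-(\Lambda-\Lambda')\mathbb E_{\nu_0}X^-<0$.

In the family of Lemma 1, draw $\Delta_c/d$ i.i.d. from $\nu_0$ or from $\nu_1$. The likelihood of one class is a polynomial of degree at most $m$ in $\Delta_c$, so both priors induce the same data law. By the law of large numbers, $\Phi<0$ with probability tending to one under $\nu_0$. Under $\nu_1$, we have $H=0$, and $G\ge\rho$ with probability tending to one for any $\rho<dt'/(1+t')$.

A valid and powerful gate would thus have approval probability both at most $\delta+o(1)$ and at least $1-\delta-o(1)$, which is impossible. Finally, $t$ is 1-Lipschitz in $\Lambda$ by (3). Letting $\Lambda'\uparrow\Lambda$ proves Theorem 1. ∎

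## C Validity and Power of the Pooled Gate

We omit the class index where possible and write $z=\mathbb EZ_1$.

**Lemma C.1 (block votes).** The numbers $z$ and $\Delta$ have the same sign, and $\Delta^2(1-z^2)\le\tau^2z^2$.

**Proof.** By symmetry, it suffices to treat $\Delta>0$. Let $A$ be a block sum and put $a_i=\Pr(A=i)-\Pr(A=-i)$ for $i\ge1$. Reversing all signs shows that $\Pr(A=-i)=\{\Pr(D=-1)/\Pr(D=1)\}^i\Pr(A=i)$. So $a_i\ge0$ and $z=\sum_ia_i>0$. Hölder's inequality gives
$$(b\Delta)^3=\Big(\sum_iia_i\Big)^3\le z^2\sum_ii^3a_i=z^2\,\mathbb EA^3\le z^2\,b\Delta(1+3bd+b^2\Delta^2).$$
Hence $\Delta^2\le z^2(\tau^2+\Delta^2)$. ∎

**Lemma C.2 (sharpened votes).** For each $j\le k$, the polynomial $y$ is odd and increasing, with $y(1)=1$. At $z=\mathbb EZ_1$,
$$|\Delta|(1-|y(z)|)\le h|y(z)|,\qquad h=24j\tau/k.$$

**Proof.** Since $n$ is odd, $f(v)=(T_n(v)/v)^2=\sin^2(n\arcsin v)/v^2$ is an even nonnegative polynomial. This gives the first claims.

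On $[0,1]$, we have $f(v)\le\min\{n^2,v^{-2}\}\le4n^2/(1+nv)^2$. For $v\le1/n$, we have $nv\le n\arcsin v\le\pi/2$, so $f(v)\ge n^2\sin^2(1)\ge n^2/2$. For $0<z\le1$, it follows that
$$\int_z^1f\le\frac{4n^2(1-z)}{(1+nz)(1+n)},\qquad\int_0^zf\ge\frac{n^2z}{2(1+nz)},\qquad\frac{1-y}{y}\le\frac8{n+1}\cdot\frac{1-z}z.$$
Lemma C.1 gives $|\Delta|(1-|z|)\le\tau|z|$. Maximality of $n$ gives $k<j(2n+3)\le3j(n+1)$. Combining these bounds proves the claim for $z>0$. Symmetry covers $z<0$, and $z=0$ forces $\Delta=0$. ∎

**Lemma C.3 (weighted gain).** Let $W_j=\max\{6^j/4,2\Lambda\}$. Then $1/2\le\omega_j\le W_j$ on $[-1,1]$, and
$$\tfrac12\Delta^+-W_j\Delta^-\le\Delta\,\omega_j(z)\le\varphi(\Delta)+\frac{48\kappa^2\tau}{jk}.$$

**Proof.** The range of $\omega_j$ follows from $|y|\le1$ and $-1\le T_j\le T_j(3)\le6^j/2$ on $[-1,3]$. It implies the left inequality. For the right one, note that the error term equals $2\kappa^2h/j^2$.

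Suppose $\kappa\le j^2/2$. If $\Delta\ge0$, then $y\in[0,1]$ and $\omega_j\le1$, which suffices. If $\Delta<0$, convexity gives $T_j(1+2|y|)\ge1+2j^2|y|$. Hence
$$\Delta\omega_j-\varphi(\Delta)\le|\Delta|\big(\kappa-j^2|y|/2\big).$$
This is nonpositive unless $|y|<2\kappa/j^2$. In that case it is at most $\kappa|\Delta|(1-|y|)\le\kappa h|y|\le2\kappa^2h/j^2$.

Suppose $\kappa>j^2/2$. If $\Delta\le0$, then $\omega_j\ge\Lambda$, which suffices. If $\Delta>0$, the excess is $\kappa\Delta(1-y)\le\kappa h\le2\kappa^2h/j^2$. ∎

**Validity.** The variables $\widehat\Delta$ and $\widehat\omega_j$ are independent, with means $\Delta$ and $\omega_j(z)$, and $|\widehat\omega_j|\le B_j$. If $\Delta\ne0$, then $\widehat\omega_j$ equals the constant $\omega_j(\operatorname{sign}\Delta)$ unless some vote differs from $\operatorname{sign}\Delta$. That event has probability at most $k(1-|z|)$. By Lemma C.1,
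$$\operatorname{Var}(\widehat\Delta\widehat\omega_j)=\operatorname{Var}(\widehat\Delta)\,\mathbb E\widehat\omega_j^2+\Delta^2\operatorname{Var}(\widehat\omega_j)\le B_j^2\Big\{\frac{2d}m+4k\Delta^2(1-|z|)\Big\}\le\sigma_j^2.$$
The same bound holds when $\Delta=0$.

Apply Chebyshev's inequality and a union bound over $j$. With probability at least $1-\delta$, every average in (2) is within $\sigma_j\sqrt{k/(\delta C)}$ of its mean. On this event, Lemma C.3 gives $\Gamma\le\Phi$.

**Power.** Take $j=\min\{k,\lfloor\log_6(1/\eta)\rfloor\}\ge1$. Then $\eta W_j\le1/4$, $k\asymp L$ and $j\asymp J$. If $H\le\eta G$, the same event gives
$$\Gamma\ge\frac G4-\frac{48\kappa^2\tau}{jk}-2\sigma_j\sqrt{\frac k{\delta C}}.$$
Since $b\ge m/(4k)$ and $k\le L\le md$, we have $\tau^2\le28kd/m$. The middle term is therefore $O(\sqrt{d/m}\,\kappa^2/(J\sqrt L))$.

The Chebyshev coefficients of $\omega_j$ are at most $2W_j$ in absolute value. By the three-term recurrence, the absolute monomial coefficients of $T_i$ sum to at most $3^i$. Thus $B_j\le3^{k+1}W_j\lesssim18^k$, and $\sigma_j\sqrt k\lesssim e^{4k}\sqrt{d/m}$.

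If $L<32$, then $k=1$ and the last term is $O(\sqrt{d/(mC)})$. Otherwise $k\le L/16$ and $C\kappa^4\ge e^L/2$, so
$$e^{4k}/\sqrt C\le\sqrt2\,\kappa^2e^{-L/4}\lesssim\kappa^2/(J\sqrt L).$$
Hence $\Gamma>0$ on this event once $G$ exceeds a constant multiple of the right side of (4). ∎

## D The Matching Lower Bound

### D.1 Extrapolation with little negative support

**Lemma D.1 (one interval).** Let $u<v_0<v_N$ and $\theta=(v_0-u)/(v_N-v_0)\le N^{-2}$. There is a finitely supported signed measure on $[v_0,v_N]$, of total variation at most $3N^2\theta$, that integrates every polynomial $f$ of degree at most $N$ to $f(u)-f(v_0)$.

**Proof.** Interpolate at the $N+1$ extrema of $T_N$, rescaled to $[v_0,v_N]$. The weights $\ell_i$ for evaluation at $u$ alternate in sign, and $\ell_0\ge1$. Applying the formula to the rescaled Chebyshev polynomial gives $\sum_i|\ell_i|=T_N(1+2\theta)$. After subtracting $\delta_{v_0}$, the total variation is
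$$T_N(1+2\theta)-1=2\sinh^2(N\operatorname{arsinh}\sqrt\theta)\le3N^2\theta.\qquad∎$$

**Lemma D.2 (two intervals).** Let $N\ge1$ be an integer, $0<\epsilon\le1$ and $0\le\eta\le1/8$. Put $I=\min\{N,\log(1/\eta)\}$ and $a=c_0\epsilon/(NI)$, where $c_0=10^{-5}$. There is a finitely supported signed measure $\xi$ on $[-1,-a]\cup[a,1]$ such that
$$\int f\,d\xi=f(-a)-f(a)\quad(\deg f\le N),\qquad|\xi|([a,1])\le\epsilon,\qquad|\xi|([-1,-a])\le\eta\epsilon.$$

**Proof.** If $I\ge N/100$, apply Lemma D.1 on $[a,1]$ with $u=-a$. Here $N^2\theta\le4N^2a\le400c_0\epsilon$, which suffices.

Otherwise $2\le I=\log(1/\eta)<N/100$. Choose an odd $n\in[N/I,2N/I]$, and put
$$g=2/n<1/50,\qquad\Omega(x)=\{T_n(x)/(nx)\}^{2\lceil I\rceil}.$$
The polynomial $\Omega$ is even and has degree at most $8N$. It satisfies $0\le\Omega\le1$ on $[-1,1]$ and $\Omega\le4^{-I}\le\eta$ for $g\le|x|\le1$. Since $na\le2c_0\epsilon/I^2$, we have $2a<g$ and
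$$\Omega(a)\ge\{\sin(na)/(na)\}^{2\lceil I\rceil}\ge1-\lceil I\rceil(na)^2/3\ge1/2.$$

Let $\Psi=f\Omega$. Write $\Psi(a-g+v)=\Psi_0(v^2)+v\Psi_1(v^2)$, where both $\Psi_0$ and $\Psi_1$ have degree at most $5N$. With $u=(g-2a)^2$,
$$\Psi(-a)-\Psi(a)=\{\Psi_0(u)-\Psi_0(g^2)\}+(g-2a)\{\Psi_1(u)-\Psi_1(g^2)\}-2a\Psi_1(g^2).$$
Apply Lemma D.1 to both braces, with degree $5N$ and interval $[g^2,1/4]$. Here $\theta\le17ag$, so $(5N)^2\theta\le850c_0\epsilon$.

For $v\in[g,1/2]$, the values $\Psi_0(v^2)$ and $\Psi_1(v^2)$ are combinations of $\Psi(a-g\pm v)$. Their total absolute weights are $1$ and $1/v\le1/g$, respectively. These points lie in $[a,1]\cup[-1,-g]$. Thus $\Psi(-a)-\Psi(a)=\int\Psi\,d\xi'$ for a measure $\xi'$ on that set, independent of $f$, with total variation at most
$$2\cdot3\cdot850c_0\epsilon+2a/g\le5101c_0\epsilon\le\epsilon/2.$$
Since $\Omega$ is even, $d\xi=\Omega\,d\xi'/\Omega(a)$ has all the stated properties. ∎

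### D.2 Proof of the lower bound in Theorem 2

Use the family of Lemma 1. Relative to $\Delta_c=0$, one class has likelihood ratio $\prod_{i=1}^m(1+\Delta_cD_{c,i}/d)$. Under $\Delta_c=0$, the products of distinct variables $D_{c,i}/\sqrt d$ are orthonormal.

**The sampling term.** Compare $\Delta=0$ with $\Delta_c=\sqrt{d/(mC)}\le d$ for all $c$. The $\chi^2$-divergence is $(1+1/(mC))^{mC}-1\le e-1$. The total variation distance is therefore at most $\sqrt{e-1}/2<1-2\delta$, so $\rho^\star(\eta)\ge\sqrt{d/(mC)}$.

This proves the lower bound whenever $C\kappa^4$ is bounded. We may now assume that $C\kappa^4$ exceeds a large constant depending on $\Lambda_0$.

**Two priors.** Apply Lemma D.2 with $N=\lceil L\rceil$ and $\epsilon=\kappa/(18\Lambda)$. Put $\lambda=a\epsilon\asymp\kappa^2/(LJ)$. Define $\zeta(dx)=a\,\xi(dx)/(8x)$, with Jordan decomposition $\zeta^+-\zeta^-$. Its total variation is at most $\epsilon/4$. Complete the measures
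$$\tfrac18(\delta_a+\delta_{-a})+\zeta^++\lambda\delta_1\qquad\text{and}\qquad\zeta^-+\lambda\delta_1$$
to probability measures $\nu_0$ and $\nu_1$ by adding mass at zero. Then $\nu_1(\{0\})\ge1/2$. For $i\ge1$,
$$\int x^i\,d(\nu_0-\nu_1)=\frac a8\Big\{a^{i-1}-(-a)^{i-1}+\int x^{i-1}d\xi\Big\}. \tag{8}$$
This vanishes for $i\le N+1$. For $i\ge2$, its absolute value is at most $a(a+\epsilon)/4\le\epsilon^2$.

**Separation.** The bounds on $\xi$ give
$$\lambda\le\mathbb E_{\nu_1}X^+\le9\lambda/8,\qquad\mathbb E_{\nu_1}X^-\le\eta\lambda/8.$$
The priors have the same mean, and their common second moment is at most $\mathbb E_{\nu_1}|X|\le2\lambda$. Since $\mathbb E_{\nu_0}X^-\ge a/8$ and $\kappa a\ge18\lambda$,
$$\mathbb E_{\nu_0}\varphi(X)\le9\lambda/8-\kappa a/8\le-\lambda.$$

Let $A=\frac14\sqrt{dL/m}\le d$. Set $\Delta_c=AX_c$, with the $X_c$ drawn i.i.d. from either prior. The inequalities of Chebyshev and Markov give
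$$\Pr\nolimits_{\nu_0}(\Phi\ge0)\le\frac{2\Lambda^2}{C\lambda},\qquad
\Pr\nolimits_{\nu_1}\Big(G<\frac{A\lambda}2\Big)\le\frac8{C\lambda},\qquad
\Pr\nolimits_{\nu_1}\Big(H>\frac{\eta A\lambda}2\Big)\le\frac14.$$
The last probability is zero when $\eta=0$. Because $C\lambda\gtrsim C\kappa^4/\log^2(e+C\kappa^4)$, the first two are at most $1/10$.

A valid gate with power at $\rho=A\lambda/2$ would therefore approve with probability at most $.2$ under the first mixture and at least $.55$ under the second.

**Indistinguishability.** Let $\mathsf P_0$ and $\mathsf P_1$ be the two mixture laws for one class. The atom of $\nu_1$ at zero makes the likelihood ratio of $\mathsf P_1$ at least $1/2$. Orthonormality and (8) give
$$\chi^2(\mathsf P_0\Vert\mathsf P_1)\le2\epsilon^4\sum_{i=N+2}^m\binom mi\Big(\frac{A^2}d\Big)^i\le2\epsilon^4\sum_{i=N+2}^m\Big(\frac{eL}{16i}\Big)^i\le\epsilon^4e^{-L}.$$
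If $L=m$, the sum is empty and the laws coincide. Otherwise $e^{-L}\le1/(C\kappa^4)$, so the divergence is at most $18^{-4}/C$.

Over all $C$ classes, the total variation distance is thus at most $\frac12\{\exp(18^{-4})-1\}^{1/2}<.01$. This contradicts the two approval probabilities. Hence
$$\rho^\star(\eta)\ge\frac{A\lambda}2\asymp\sqrt{\frac dm}\,\frac{\kappa^2}{J\sqrt L}.$$
Together with the sampling term and Appendix C, this proves Theorem 2. ∎
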